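# Connectedness of Efficient Sets for Three Quadratic Objectives with a Strictly Convex Weighted Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the simultaneous minimization of quadratic functions on $\mathbb{R}^n$, assuming only that some weighted sum of them is strictly convex. With three objectives, the upper image can be nonconvex and weighted sums can miss efficient solutions. We prove that the weakly efficient set is nevertheless contractible, and that the efficient set, the properly efficient set, and the Pareto front are path-connected. The number three is sharp: with four objectives in two variables, all of these sets can be disconnected. The proof describes the unsupported solutions of the triobjective problem. They form finitely many sheets, each attached to a line of supported solutions and, up to two half-lines, swept out by solution paths of trust-region subproblems. For three objectives and under the same assumption, we also obtain a necessary and sufficient condition for all efficient solutions to be supported.

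## 1 Introduction

A multiobjective optimization problem usually has a continuum of efficient solutions. Two standard ways to explore them are to minimize weighted sums of the objectives and to move continuously from a known efficient solution to nearby ones. The first is complete only if every efficient solution is supported, that is, minimizes a weighted sum. The second is complete only if the efficient set is connected.

We study both requirements for the problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\quad f(x)=(f_1(x),\dots,f_m(x))^\top,\qquad f_i(x)=x^\top\Gamma^ix+2(\beta^i)^\top x+\alpha_i, \tag{QMOP}$$

with symmetric, possibly indefinite, matrices $\Gamma^i$. Our standing assumption is

$$\text{some convex combination of }\Gamma^1,\dots,\Gamma^m\text{ is positive definite.} \tag{A}$$

Eichfelder, Kugelmann, and Yıldırım [7] show that (A) can be tested by a semidefinite program, and that it guarantees properly efficient solutions and a closed upper image $f(\mathbb{R}^n)+\mathbb{R}^m_{\geqq}$. For $m=2$, the upper image is convex [8], so all efficient solutions are supported. Tuan and Huy [15] characterize its convexity for three homogeneous quadratic forms. With linear terms, convexity can fail for $m=3$ even under (A); see [10, Example 2.1]. We ask what remains of the biobjective theory in this case, and where the solutions missed by weighted sums lie.

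The classical connectedness theorems do not answer this. Naccache [11] assumes convexity in the objective space. Warburton [16] treats weakly efficient sets of quasiconvex objectives. Efficient sets under strict quasiconvexity are treated by Daniilidis, Hadjisavvas, and Schaible [5] for three objectives and by Benoist [2] for any number. Recently, Hieu [9] proved connectedness of the weakly efficient set for convex polynomial data without boundedness assumptions. Since a quadratic function that is quasiconvex on $\mathbb{R}^n$ is convex, none of these results applies to (QMOP) when its upper image is nonconvex.

Our main result, Theorem 5.2, states that for $m\le3$ and under (A), the weakly efficient set is contractible and the efficient and properly efficient sets are path-connected. No genericity assumption is made. Connectedness fails for $m\ge4$ under (A), and for $m=3$ without (A) (Examples 5.3 and 5.4). For $m=3$ and under (A), Theorem 4.4 describes the unsupported weakly efficient solutions, and Theorem 4.6 decides the question, raised in [7], of whether all efficient solutions are supported.

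Our starting point is that nonconvexity is caused by weighted sums whose minimizers form a line with a parabola as its image. This obstruction is known. It underlies the duality gap criterion of Ai and Zhang [1] for two quadratic constraints and the nonconvexity certificates of Dymarsky et al. [6]. The appearance of saddle points with one negative eigenvalue in such problems goes back to Yuan [17]. The new step is Proposition 4.2, which shows that efficiency is preserved along explicit paths of saddle points. It was suggested by the convex hyperbolicity cones associated with three quadrics, see Blekherman and Dunbar [3], but its proof is elementary.

Section 2 collects definitions and tools. Section 3 splits the weakly efficient set into its supported part and finitely many sheets, which are analyzed in Section 4. Section 5 contains the main theorem and the counterexamples, and Section 6 concludes.

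## 2 Preliminaries

We write $y\leqq z$ and $y<z$ for componentwise inequalities, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Let $\Delta\subseteq\mathbb{R}^m$ be the standard simplex and $\Delta_+$ the set of its points with positive components. We set

$$\Psi_\omega:=\omega^\top f,\qquad q(h):=(h^\top\Gamma^ih)_{i=1}^m,\qquad U:=f(\mathbb{R}^n)+\mathbb{R}^m_{\geqq},\qquad C:=\operatorname{conv}U.$$

The problem is *convexlike* if $U=C$. A point $\bar x$ is called

- *weakly efficient* if no $x$ satisfies $f(x)<f(\bar x)$, that is, if $f(\bar x)\notin\operatorname{int}U$;
- *efficient* if $f(x)\leqq f(\bar x)$ implies $f(x)=f(\bar x)$;
- *properly efficient*, in the sense of Geoffrion, if there is $M>0$ with $-\min_iz_i\le M\max_iz_i$ for all $z\in f(\mathbb{R}^n)-f(\bar x)$;
- *supported* if it minimizes $\Psi_\omega$ for some $\omega\in\Delta$, that is, if $f(\bar x)\in\partial C$.

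The corresponding sets are $X_{we}$, $X_e$, $X_{pe}$, and $X^{\mathrm{supp}}$. The *Pareto front* is $f(X_e)$.

Under (A), we fix $\omega^*\in\Delta_+$ such that $\Psi_*:=\Psi_{\omega^*}$ is strictly convex, and denote its minimizer by $x^*$. Minimizing $\Psi_*$ over the compact set $\{x'\mid f(x')\leqq f(x)\}$ shows that

$$\text{for every }x\text{ there is }x'\in X_e\text{ with }f(x')\leqq f(x). \tag{1}$$

Moreover, $C$ is closed. Indeed, $C$ consists of the vectors $y$ with $y_i\ge\operatorname{tr}(\Gamma^iS)+2(\beta^i)^\top x+\alpha_i$ for all $i$ and some pair $(x,S)$ with $S\succeq xx^\top$, and an upper bound on $(\omega^*)^\top y$ bounds $(x,S)$.

We use three known results. The first is a special case of the S-lemma.

**Lemma 2.1.** [12, Theorem 2.2] *Let $G$ be quadratic on $\mathbb{R}^k$ and $v\ne0$. Then $v$ minimizes $G$ on $\{w\mid\|w\|\le\|v\|\}$ if and only if it minimizes $G+\mu\|\cdot\|^2$ on $\mathbb{R}^k$ for some multiplier $\mu\ge0$.*

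**Lemma 2.2.** [13, Theorem 2.2] *Let $k\ge2$. If two quadratic functions on $\mathbb{R}^k$ have a strictly convex linear combination, then their joint range is convex.*

All sets below are semialgebraic by the Tarski–Seidenberg theorem. Such sets can be triangulated [4], so they are locally contractible and their connected components are path-connected. Smale's Vietoris theorem, combined with Whitehead's theorem, then takes the following form.

**Lemma 2.3.** [14] *A continuous semialgebraic surjection between compact semialgebraic sets is a homotopy equivalence if all its fibers are contractible.*

We also use two standard consequences of triangulability. A nonempty semialgebraic set is contractible if each compact subset lies in a contractible subset. The union of two closed contractible semialgebraic sets with contractible intersection is contractible.

**Lemma 2.4.** *Let $\eta\in\Delta$ be such that $\Psi_\eta$ is strictly convex, and let $R\ge\min\Psi_\eta$. Then $X^{\mathrm{supp}}\cap\{\Psi_\eta\le R\}$ is compact and contractible. Consequently, $X^{\mathrm{supp}}$ is closed and contractible.*

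*Proof.* The set of pairs $(\omega,x)$ with $\omega\in\Delta$, $x\in\operatorname{argmin}\Psi_\omega$, and $\Psi_\eta(x)\le R$ is compact, and both of its projections have convex fibers. For such a pair and $t\in(0,1]$, the minimizer $x_t$ of $(1-t)\Psi_\omega+t\Psi_\eta$ satisfies $\Psi_\eta(x_t)\le\Psi_\eta(x)$. Hence the image of the projection to $\Delta$ is star-shaped with center $\eta$. Now apply Lemma 2.3 twice. □

The next fact is well known, and we include its short proof.

**Lemma 2.5.** *For $\varepsilon>0$, let $f^\varepsilon:=f+\varepsilon(\mathbf 1^\top f)\mathbf 1$. Every efficient solution for $f^\varepsilon$ lies in $X_{pe}$. Every point of $X_{pe}$ is efficient for $f^\varepsilon$ for all sufficiently small $\varepsilon$.*

*Proof.* A point $\bar x$ is efficient for $f^\varepsilon$ if and only if $\max_iz_i+\varepsilon\mathbf 1^\top z>0$ for all nonzero $z\in f(\mathbb{R}^n)-f(\bar x)$. This inequality implies $-\min_iz_i\le(m-1+1/\varepsilon)\max_iz_i$. If it fails, then $\min_iz_i<0$ and $\max_iz_i\le-m\varepsilon\min_iz_i$. This contradicts proper efficiency with constant $M$ when $m\varepsilon M<1$. □

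## 3 Supported Solutions and Parabolic Weights

Throughout Sections 3 and 4, we assume $m=3$ and (A).

### 3.1 Decomposition of the Weakly Efficient Set

On a line $x^0+\mathbb{R}e$, we have $f(x^0+ue)=f(x^0)+uc+u^2q(e)$ for some $c\in\mathbb{R}^3$. We call the image a *parabola* if $c$ and $q(e)$ are linearly independent. Otherwise the image is convex. For $\omega\in\Delta$, let $N_\omega:=\{y\geqq0\mid\omega^\top y=0\}$.

**Lemma 3.1.** *Let $\omega\in\Delta$, and let $\Psi_\omega$ be constant on an affine subspace $A$. Then $f(A)+N_\omega$ is convex, unless $\omega\in\Delta_+$, $A$ is a line, and $f(A)$ is a parabola.*

*Proof.* The set $f(A)$ lies in a plane with normal $\omega$. In affine coordinates on this plane, $f|_A$ is a pair of quadratic functions, and $\Psi_*|_A$ is an affine function of this pair. By Lemma 2.2, $f(A)$ is convex unless $A$ is a line and $f(A)$ is a parabola. In that case, suppose that $0\ne k\in N_\omega$. Since $(\omega^*)^\top k>0$ and $\Psi_*$ is bounded below, every ray with direction $-k$ that starts in $\operatorname{conv}f(A)$ leaves this set, and so meets $f(A)$. Thus $f(A)+N_\omega=\operatorname{conv}f(A)+N_\omega$. □

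We call $\omega\in\Delta_+$ *parabolic* if $L_\omega:=\operatorname{argmin}\Psi_\omega$ is a line and $f(L_\omega)$ is a parabola. In this case, let $D_\omega$ be the relative interior of $\operatorname{conv}f(L_\omega)$, and define

$$T_\omega:=D_\omega+\mathbb{R}\mathbf 1,\qquad W_\omega:=L_\omega\cup\{x\in X_{we}\mid f(x)\in T_\omega\}.$$

We call $W_\omega$ the *sheet* of $\omega$.

**Proposition 3.2.** *There are finitely many parabolic weights, and (QMOP) is convexlike if and only if there is none. The set $X_{we}\setminus X^{\mathrm{supp}}$ is the disjoint union of the sets $W_\omega\setminus L_\omega=X_{we}\cap f^{-1}(T_\omega)$, each of which is open in $X_{we}$.*

*Proof.* Every line with direction $\mathbf 1$ meets $\partial C$ exactly once. At a point of $D_\omega\subseteq\partial C$, the only supporting plane of $C$ has normal $\omega$. Hence the open sets $T_\omega$ are pairwise disjoint. The set of parabolic weights is therefore countable and, being semialgebraic, finite.

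We claim that $\partial C\setminus U=\bigcup_\omega D_\omega$. The inclusion $\supseteq$ holds because $U$ meets the plane of $D_\omega$ only in $f(L_\omega)$. Conversely, let $z\in\partial C\setminus U$, and let $\omega\in\Delta$ support $C$ at $z$. Since $C$ is closed, $z\in\operatorname{conv}(f(A)+N_\omega)$ with $A=\operatorname{argmin}\Psi_\omega$. By Lemma 3.1, $\omega$ is parabolic and $z\in D_\omega$. This proves the claim. The statement on convexlikeness follows, as $U=C$ is equivalent to $\partial C\subseteq U$.

If $x\in X_{we}$ is unsupported, then $f(x)=z+t\mathbf 1$ with $z\in\partial C$ and $t>0$. Weak efficiency gives $z\notin U$, so $f(x)$ lies in some $T_\omega$. Conversely, if $f(x)=z+t\mathbf 1$ with $z\in D_\omega$, then $t>0$ because $z\notin U$. Hence $f(x)\in\operatorname{int}C$, and $x$ is unsupported. □

### 3.2 Connecting the Supported Efficient Solutions

Let $X^0$ be the connected component of $X_e$ that contains $x^*$. A supported solution need not be efficient, so the next result requires more than Lemma 2.4.

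**Proposition 3.3.** *We have $X_e\cap X^{\mathrm{supp}}\subseteq X^0$.*

*Proof.* For an affine subspace $A$, let $x_A$ be the minimizer of $\Psi_*$ on $A$. Call $A$ *admissible* if $x_A\in X^0$ and if $x\in A$ and $f(x')\leqq f(x)$ imply $x'\in A$. The space $\mathbb{R}^n$ is admissible.

Let $A$ be admissible, $\eta\in\Delta$, and $A':=\operatorname{argmin}_A\Psi_\eta\ne\emptyset$. We show that $A'$ is admissible. The second requirement is clear, and it makes $x_{A'}$ efficient. For $t\in(0,1]$, the minimizer $x_t$ of $(1-t)\Psi_\eta+t\Psi_*$ on $A$ is efficient and depends continuously on $t$, with $x_1=x_A$. As $\Psi_*(x_t)\le\Psi_*(x_{A'})$, these points are bounded. Their cluster points for $t\to0$ lie in $A'$ and hence equal $x_{A'}$. Thus $x_{A'}\in X^0$.

Now let $\bar x\in X_e\cap X^{\mathrm{supp}}$. By the above, $\bar x$ lies in an admissible subspace $A$ on which some $\Psi_\omega$, $\omega\in\Delta$, is constant. Choose $A$ of minimal dimension, and then $\omega$ with maximal support. If $\omega\in\Delta_+$, then $A\subseteq X_e$, and so $\bar x\in X^0$.

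Otherwise, $N_\omega\ne\{0\}$, and $f(A)+N_\omega$ is a convex subset of a plane by Lemma 3.1. By efficiency, $f(\bar x)$ is a boundary point of this set relative to the plane. It therefore minimizes some linear functional $\xi\notin\mathbb{R}\omega$ on the set, and $\xi_i\ge0$ whenever $\omega_i=0$. Adding a multiple of $\omega$ and normalizing, we obtain $\eta\in\Delta\setminus\{\omega\}$ with $\bar x\in\operatorname{argmin}_A\Psi_\eta$. By minimality of $A$, $\Psi_\eta$ is constant on $A$. Considering $(\omega+\eta)/2$, we see that the support of $\eta$ is contained in that of $\omega$. So $\omega$ has exactly two nonzero components, and the two corresponding objectives are constant on $A$. The efficient point $\bar x$ minimizes the third objective on $A$, whence $\bar x=x_A\in X^0$. □

## 4 Structure of the Unsupported Solutions

We fix a parabolic weight $\omega$ and drop it from the notation $L_\omega$, $T_\omega$, $W_\omega$.

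### 4.1 A Normal Form

Choose affine coordinates $x=(u,v)\in\mathbb{R}\times\mathbb{R}^{n-1}$ with $\Psi_\omega-\min\Psi_\omega=\|v\|^2$, so that $L=\{v=0\}$. Choose affine coordinates $(y_0,y_1,y_2)$ in the objective space in which $f(u,0)$ becomes $(0,u^2,2u)$ and the direction $\mathbf 1$ becomes $(1,0,0)$. After adding a linear function of $v$ to $u$ to complete a square, $f$ becomes the map $g$ with

$$g_0=\|v\|^2,\qquad g_1=u^2+p(v),\qquad g_2=2u\,a(v)+r(v),\qquad a(v)=1-b^\top v. \tag{2}$$

Here $b\in\mathbb{R}^{n-1}$, and $p,r$ are quadratic functions vanishing at $0$. The orthant becomes

$$K=\{t(1,\kappa)\mid t\ge0,\ \kappa\in P\},$$

where $P\subseteq\mathbb{R}^2$ is a triangle with $0\in\operatorname{int}P$. In these coordinates, $U=g(\mathbb{R}^n)+K$ and $T=\{y\mid4y_1>y_2^2\}$.

For $s\in\mathbb{R}$, we define

$$F_s:=p-sr-s^2a^2,\qquad\sigma(s):=\max_{\kappa\in P}(\kappa_1-s\kappa_2)>0,\qquad G_s:=\sigma(s)\|\cdot\|^2-F_s.$$

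Then $g_1-sg_2=(u-sa(v))^2+F_s(v)$. For $w\in\mathbb{R}^{n-1}$, let

$$\begin{aligned}\Pi_w:={}&\{z\in\mathbb{R}^2\mid z_1\ge p(w),\ (z_2-r(w))^2\le4a(w)^2(z_1-p(w))\}\\={}&\{z\in\mathbb{R}^2\mid z_1-sz_2\ge F_s(w)\text{ for all }s\in\mathbb{R}\}.\end{aligned}$$

This is a convex region bounded by a parabola if $a(w)\ne0$, and a half-line otherwise. In both cases, $\partial\Pi_w$ is the curve $u\mapsto(g_1,g_2)(u,w)$. For any fixed $s$, a point $z$ lies in $\Pi_w$ if and only if

$$|z_2-r(w)-2sa(w)^2|\le2|a(w)|\sqrt{z_1-sz_2-F_s(w)}, \tag{3}$$

with equality exactly on $\partial\Pi_w$. Here and below, such an inequality includes the requirement that the radicand is nonnegative.

For $y\in\mathbb{R}^3$, put $z_y(w,\kappa):=(y_1,y_2)-(y_0-\|w\|^2)\kappa$. Then $y\in g(u,w)+K$ holds for some $u$ if and only if $\|w\|^2\le y_0$ and $z_y(w,\kappa)\in\partial\Pi_w$ for some $\kappa\in P$. We introduce the closed set

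$$H:=\{y\mid y_0\ge0,\ z_y(w,\kappa)\in\Pi_w\text{ whenever }\|w\|^2\le y_0\text{ and }\kappa\in P\}.$$

By the second description of $\Pi_w$, a point $y$ with $y_0\ge0$ lies in $H$ if and only if

$$y_1-sy_2-\sigma(s)y_0+G_s(w)\ge0\qquad\text{for all }s\in\mathbb{R}\text{ and }\|w\|^2\le y_0. \tag{4}$$

**Lemma 4.1.** *Let $y_0>0$. Then $y\in H$ if and only if $y\in T\setminus\operatorname{int}U$. In this case, $a(w)>0$ whenever $\|w\|^2<y_0$. Consequently, $W=g^{-1}(H)$, and $W$ is closed.*

*Proof.* Consider the connected set $B:=\{w\mid\|w\|^2<y_0\}\times\operatorname{int}P$. We have $y\in\operatorname{int}U$ if and only if $z_y(w,\kappa)\in\partial\Pi_w$ for some $(w,\kappa)\in B$. Also, $y\in T$ if and only if $z_y(0,0)\in\operatorname{int}\Pi_0$.

If $y\in H$, then varying $\kappa$ shows that $z_y(w,\kappa)\in\operatorname{int}\Pi_w$ on all of $B$. Thus $y\in T\setminus\operatorname{int}U$. Moreover, $a$ has no zero in the open ball, and $a(0)=1$.

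Conversely, let $y\in T\setminus\operatorname{int}U$. On $B$, the condition $z_y(w,\kappa)\in\Pi_w$ is closed. The condition $z_y(w,\kappa)\in\operatorname{int}\Pi_w$ is open, since the interior is given by $(z_2-r(w))^2<4a(w)^2(z_1-p(w))$. The two conditions agree on $B$ and hold at $(0,0)$, so they hold throughout $B$. Taking limits gives $y\in H$.

The last assertion follows because $g_0$ vanishes exactly on $L$ and $g(L)\subseteq H$. □

### 4.2 Description of a Sheet

We set

$$x(s,v):=(sa(v),v),\qquad V_s:=\{v\mid G_s(v)\le G_s(w)\text{ whenever }\|w\|\le\|v\|\}.$$

By Lemma 2.1, $V_s$ is the set of supported solutions for the two objectives $G_s$ and $\|\cdot\|^2$. Lemma 2.4 therefore shows that

$$V_s\cap\{\|v\|\le\rho\}\text{ is compact and contractible for every }\rho\in[0,\infty). \tag{5}$$

Inserting $y=g(x(s,v))$ into (4), we see that $x(s,v)\in W$ implies $v\in V_s$. The following partial converse is the central step of the paper.

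**Proposition 4.2.** *Let $x(s,\bar v)\in W$, and let $v\in V_s$ satisfy $\|v\|\le\|\bar v\|$. Then $x(s,v)\in W$. If $x(s,\bar v)$ is efficient, then so is $x(s,v)$.*

*Proof.* Since $L\subseteq X_e$, we may assume $v\ne0$. By Lemma 4.1, $a\ge0$ on the ball of radius $\|\bar v\|$. For $\kappa\in P$, define the quadratic functions

$$\varphi(w):=(\kappa_1-s\kappa_2)\|w\|^2-F_s(w),\qquad\psi(w):=\kappa_2\|w\|^2-r(w)-2sa(w)^2. \tag{6}$$

By (3) and Lemma 4.1, $x(s,v)\in W$ if and only if, for every $\kappa\in P$,

$$|\psi(w)-\psi(v)|\le2a(w)\sqrt{\varphi(w)-\varphi(v)}\qquad\text{whenever }\|w\|\le\|v\|. \tag{7}$$

In that case, $x(s,v)$ is efficient if and only if (7) is strict for all $\kappa\in P$ and $\|w\|<\|v\|$. The same statements hold for $\bar v$. We fix $\kappa$ and deduce (7) for $v$ from (7) for $\bar v$.

The function $G_s-\varphi$ is a nonnegative multiple of $\|\cdot\|^2$. By Lemma 2.1, $v$ therefore minimizes $\varphi+\mu\|\cdot\|^2$ for some $\mu\ge0$. So there is a positive semidefinite quadratic form $Q$ with

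$$\varphi(w)-\varphi(v)=Q(w-v)+\mu(\|v\|^2-\|w\|^2)\qquad\text{for all }w.$$

Subtracting the same identity at $\bar v$ and using $Q(\bar v-v)\ge0$, we get

$$\varphi(w)-\varphi(\bar v)\le Q(w-v)+\mu(\|\bar v\|^2-\|w\|^2)\qquad\text{for all }w. \tag{8}$$

Now fix $w\ne v$ with $\|w\|\le\|v\|$, and put

$$h:=w-v,\qquad\delta:=\|v\|^2-\|w\|^2,\qquad\gamma:=\varphi(w)-\varphi(v)=Q(h)+\mu\delta\ge0.$$

Choose $t\ge0$ such that $w^-:=v-th$ has norm $\|\bar v\|$, and let $w^+:=w+th$. The segments $[v,w]$ and $[w^-,w^+]$ lie on one line and have the same midpoint. Hence every quadratic function $\chi$ satisfies

$$\chi(w^+)-\chi(w^-)=(1+2t)(\chi(w)-\chi(v)). \tag{9}$$

In particular, $\|\bar v\|^2-\|w^+\|^2=(1+2t)\delta\ge0$. From (8), we obtain

$$\begin{aligned}\varphi(w^-)-\varphi(\bar v)&\le t^2Q(h)\le t^2\gamma,\\ \varphi(w^+)-\varphi(\bar v)&\le(1+t)^2Q(h)+(1+2t)\mu\delta\le(1+t)^2\gamma.\end{aligned}$$

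We apply (9) to $\psi$, and then (7) for $\bar v$ at the points $w^-$ and $w^+$:

$$\begin{aligned}(1+2t)|\psi(w)-\psi(v)|&\le|\psi(w^-)-\psi(\bar v)|+|\psi(w^+)-\psi(\bar v)|\\&\le2\sqrt\gamma\,\big(t\,a(w^-)+(1+t)\,a(w^+)\big)\\&=2(1+2t)\,a(w)\sqrt\gamma.\end{aligned}$$

The last equality holds because $a$ is affine and $tw^-+(1+t)w^+=(1+2t)w$. This proves (7).

If $\delta>0$, then $\|w^+\|<\|\bar v\|$. If in addition $x(s,\bar v)$ is efficient, the estimate at $w^+$ is strict, and so is (7). □

Every point $(u,v)$ with $a(v)\ne0$ is of the form $x(s,v)$. It remains to consider $\hat W:=\{(u,v)\in W\mid a(v)=0\}$. By Lemma 4.1, $\|b\|\|v\|\le1$ on $W$. So $0\le a\le2$ on $W$, and a point of $W$ has $a(v)=0$ only if $b\ne0$ and $v=\hat v:=b/\|b\|^2$.

**Lemma 4.3.** *If $\hat W\ne\emptyset$, then $\hat W=\{(u,\hat v)\mid|u|\ge\hat u\}$ for some $\hat u\ge0$. Every point of $\hat W$ is a limit of efficient points of $W\setminus\hat W$.*

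*Proof.* Take $s=0$ in (3) and (6). Then $(u,\hat v)\in W$ if and only if

$$|\psi(w)-\psi(\hat v)|\le2a(w)\sqrt{u^2+\varphi(w)-\varphi(\hat v)}\qquad\text{for all }\kappa\in P,\ \|w\|\le\|\hat v\|. \tag{10}$$

This gives the first assertion. For the second, it suffices to treat $|u|>\hat u$. Then (10) is strict for $w\ne\hat v$. Hence $(\pm u,\hat v)$ are the only points $x$ with $f(x)\leqq f(u,\hat v)$.

Let $v^k:=(1-1/k)\hat v$. By (1), there are efficient points $(u^k,w^k)$ with $f(u^k,w^k)\leqq f(u,v^k)$. They satisfy $\|w^k\|\le\|v^k\|$, so $a(w^k)>0$. They are bounded by (A), and we may assume that they converge to $(u,\hat v)$ or to $(-u,\hat v)$.

Choose $\kappa^k\in P$ with $g(u,v^k)-g(u^k,w^k)=(\|v^k\|^2-\|w^k\|^2)(1,\kappa^k)$, and let $\psi_k$ be the corresponding function $\psi$. The last component of this equation can be written as

$$2u\,a(v^k)-\big(\psi_k(v^k)-\psi_k(\hat v)\big)=2u^ka(w^k)-\big(\psi_k(w^k)-\psi_k(\hat v)\big).$$

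By (10) for $\hat u$, we have $|\psi(w)-\psi(\hat v)|\le2a(w)(\hat u+o(1))$ as $w\to\hat v$ within the ball, uniformly in $\kappa$. For large $k$, the left-hand side thus has the sign of $u$, and the right-hand side has the sign of $u^k$. The limit is therefore $(u,\hat v)$. Since $W\setminus L$ is open in $X_{we}$, the points $(u^k,w^k)$ eventually lie in $W$. □

Proposition 4.2, Lemma 4.3, and the closedness of $W$ give the following description.

**Theorem 4.4.** *Let $m=3$, assume (A), and let $\omega$ be parabolic. In the coordinates (2), there is a function $\rho:\mathbb{R}\to[0,\infty]$ such that*

$$W_s:=\{v\mid x(s,v)\in W\}=V_s\cap\{\|v\|\le\rho(s)\}\qquad\text{for all }s\in\mathbb{R}.$$

*The sheet $W$ is the union of $\{x(s,v)\mid s\in\mathbb{R},\ v\in W_s\}$ and of $\hat W$, which is empty or the union of two half-lines.*

**Remark 4.5.** Let $v\in V_s$ have multiplier $\mu$. Then $x(s,v)$ is a saddle point of

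$$(\sigma(s)+\mu)g_0-g_1+sg_2=-(u-sa(v))^2+G_s(v)+\mu\|v\|^2.$$

Up to scaling and an additive constant, this is a weighted sum $\Psi_\eta$ with $\eta\in\Delta$. As $\mu\to\infty$, the weight $\eta$ moves along a straight segment to $\omega$. Proposition 4.2 says that efficiency is never lost along the way.

### 4.3 Supportedness of All Efficient Solutions

Write $L_\omega=x^0+\mathbb{R}e$. We say that the parabolic weight $\omega$ *splits* if $\mathbb{R}e$ has a linear complement $E$ such that

$$f(x+h)=f(x)+q(h)\quad\text{and}\quad q(h)\in\mathbb{R}^3_{\geqq}-\mathbb{R}_{\geqq}\,q(e)\qquad\text{for all }x\in L_\omega,\ h\in E.$$

**Theorem 4.6.** *Let $m=3$ and assume (A). All efficient solutions are supported if and only if every parabolic weight splits. In particular, unsupported efficient solutions exist whenever the Jacobian of $f$ has rank two at a point of some $L_\omega$.*

*Proof.* In the normal form (2), consider the condition

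$$G_s(v)\ge G_s(0)\qquad\text{for all }s\text{ and }v. \tag{11}$$

It implies $\nabla G_s(0)=0$ for all $s$. It is therefore equivalent to the following: $b=0$, the functions $p$ and $r$ are quadratic forms, and $p(v)-sr(v)\le\sigma(s)\|v\|^2$ for all $s$ and $v$. By separation, the last inequality means

$$(p(v),r(v))\in\|v\|^2P-\mathbb{R}_{\geqq}(1,0). \tag{12}$$

So $\omega$ splits if and only if (11) holds in some normal form, with $E$ corresponding to $\{u=0\}$. By Proposition 3.2, it remains to show that (11) is equivalent to $W\cap X_e=L$.

Assume (11), and let $(u,v)\in W$ with $v\ne0$. For $s=u$, we have $v\in V_s$, and hence $G_s(v)=G_s(0)$. The multiple of $(1,0)$ in (12) must then vanish. Thus $g(u,v)-g(u,0)\in K\setminus\{0\}$, and $(u,v)$ is not efficient.

Now assume that (11) fails. It then fails for an open set of values $s$, and we choose one for which the maximum defining $\sigma(s)$ is attained at a single vertex $\bar\kappa$. Since $G_s$ is quadratic, there are arbitrarily small $v$ with $G_s(v)<G_s(0)$. For such a $v$, set $y:=g(s,0)+\|v\|^2(1,\bar\kappa)$.

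The triangle $(y_1,y_2)-y_0P$ has the vertex $(s^2,2s)\in\partial\Pi_0$, and both edges at this vertex point strictly into $\Pi_0$. For small $v$, the triangle lies in $\Pi_0$, and so $y\in T$. The left-hand side of (4) at $w=v$ equals $G_s(v)-G_s(0)<0$, so $y\notin H$. Lemma 4.1 yields $y\in\operatorname{int}U$. By (1), there is $x\in X_e$ with $g(x)=y-t(1,\kappa)$, where $0<t\le y_0$ and $\kappa\in\operatorname{int}P$. The point $(g_1,g_2)(x)$ lies in the interior of the triangle. Hence $g(x)\in T$ and $x\in W\setminus L$.

Finally, if $\omega$ splits, then the Jacobian vanishes on $E$ along $L_\omega$, so its rank there is at most one. □

**Example 4.7.** Let

$$f_1=2x_1^2+x_2^2+2x_2,\qquad f_2=x_2^2-x_1^2+2x_1,\qquad f_3=x_2^2-x_1^2-2x_1-2x_2.$$

Then $f_1$ is strictly convex and $f_1+f_2+f_3=3x_2^2$. The weight $\frac13\mathbf 1$ is parabolic, and the Jacobian at the origin has rank two. The problem is thus not convexlike and has unsupported efficient solutions.

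## 5 Topology of the Efficient Sets

### 5.1 At Most Three Objectives

**Proposition 5.1.** *Let $m=3$ and assume (A). Then every sheet $W$ is contractible.*

*Proof.* Suppose first that $\hat W=\emptyset$. Then $s=u/a(v)$ is continuous on $W$. It maps the compact set $\{x\in W\mid|s|\le R,\ \|v\|\le R\}$ onto $[-R,R]$, and the fibers are contractible by Theorem 4.4 and (5). By Lemma 2.3, this set is contractible for every $R>0$, and hence so is $W$.

Now let $\hat W\ne\emptyset$. Then $b\ne0$, and $W^R:=\{x\in W\mid|u|\le R\}$ is compact. It suffices to show that $W^R$ is contractible for all large $R$. Let $\Theta:=\{\theta\in\mathbb{R}^2\mid\|\theta\|=1,\ \theta_1\ge0\}$, and consider the compact set

$$\{(x,\theta)\in W^R\times\Theta\mid(a(v),u)\in\mathbb{R}_{\geqq}\theta\}.$$

Each fiber of its projection to $W^R$ is a point or a copy of $\Theta$. For $R>\hat u$, the fibers of its projection to $\Theta$ over $(0,\pm1)$ are segments, by Lemma 4.3. The fiber over the direction $(1,s)$ is homeomorphic to

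$$M_s:=\{v\in W_s\mid|s|a(v)\le R\}.$$

By Lemma 2.3, it remains to show that, for large $R$, all sets $M_s$ are nonempty and contractible.

*Nonemptiness.* The function $\nu(s):=\min_{v\in W_s}|s|a(v)$ satisfies $0\le\nu(s)\le|s|$. It is semialgebraic, hence monotone near $+\infty$ and near $-\infty$. Applying Lemma 4.3 to the points $(\pm(\hat u+1),\hat v)$ shows that $\nu$ is bounded along a sequence tending to $+\infty$ and along one tending to $-\infty$. So $\nu$ is bounded, and we take $R\ge\sup\nu$.

*Monotonicity.* Let $v\in W_s$ have a multiplier $\mu$, and suppose that $\tau:=|s|a(v)\ge R$. Then $|s|\ge R/2$. Write $sr(w)-p(w)=w^\top B_sw+2c_s^\top w$ and $\lambda:=\sigma(s)+\mu>0$. In the following estimates, the implied constants depend only on $p$, $r$, and $b$. We have $\|B_s\|+\|c_s\|=O(|s|)$ and $\|v\|\le\|\hat v\|$. Stationarity of $G_s+\mu\|\cdot\|^2$ at $v$ gives

$$\lambda v=s^2a(v)b-B_sv-c_s=|s|\big(\tau b+O(1)\big).$$

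It follows that $\|B_s\|/\lambda=O(1/R)$ and $v/\|v\|=b/\|b\|+O(1/R)$. For large $R$, the matrix $J:=\lambda I+B_s$ is thus positive definite and $b^\top J^{-1}v>0$.

The Hessian of $G_s+\mu\|\cdot\|^2$ is $2(J+s^2bb^\top)$. So its minimizer $v(\mu)$ is unique and depends smoothly on $\mu$, with

$$\frac{d}{d\mu}a(v(\mu))=b^\top(J+s^2bb^\top)^{-1}v=\frac{b^\top J^{-1}v}{1+s^2b^\top J^{-1}b}>0.$$

As the multiplier increases, the norm of the minimizer does not increase, so the minimizer stays in $W_s$ and the same argument continues to apply. Hence $|s|a(v(\mu'))$ increases strictly on $\mu'\ge\mu$, with limit $|s|a(0)=|s|$.

*Contractibility.* If $M_s=W_s$, we use (5). Otherwise, $|s|a$ exceeds $R$ somewhere on $W_s$, and monotonicity gives $|s|>R$. Since $W_s$ is connected, it contains a point with $|s|a(v)=R$. This point is nonzero and thus has a multiplier $\mu_0$. By monotonicity, $M_s$ is the projection of the compact set

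$$\{(\mu,v)\mid0\le\mu\le\mu_0,\ v\in\operatorname{argmin}(G_s+\mu\|\cdot\|^2),\ \|v\|\le\rho(s)\}.$$

Both projections of this set have convex fibers. Its image on the $\mu$-axis is an interval, again because increasing $\mu$ does not increase the norm of a minimizer. By Lemma 2.3, $M_s$ is contractible. □

We can now prove the main result.

**Theorem 5.2.** *Let $m\le3$ and assume (A). Then the following hold for (QMOP).*

*(i) The set $X_{we}$ is contractible.*

*(ii) The sets $X_e$ and $X_{pe}$ are nonempty and path-connected.*

*(iii) The Pareto front $f(X_e)$ and the sets $f(X_{we})$ and $f(X_{pe})$ are path-connected.*

*Proof.* By repeating objectives, we may assume $m=3$.

For *(i)*, start with the closed contractible set $X^{\mathrm{supp}}$ and add the finitely many sheets one at a time. Each sheet $W_\omega$ is closed and contractible. By Proposition 3.2, it meets the preceding union exactly in the line $L_\omega$. All successive unions are therefore contractible, and the last one is $X_{we}$.

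For *(ii)*, we show that $X_e=X^0$. By Proposition 3.3, $X^0$ contains all supported efficient solutions, and in particular all lines $L_\omega$. Let $x(s,\bar v)$ be an efficient point of a sheet. By Proposition 4.2 and (5), the set

$$\{x(s,v)\mid v\in V_s,\ \|v\|\le\|\bar v\|\}$$

is a connected subset of $X_e$. It contains both $x(s,\bar v)$ and $(s,0)\in L_\omega$, so $x(s,\bar v)\in X^0$. Every remaining efficient point lies in some $\hat W$, and is thus in the closure of $X^0$ by Lemma 4.3. Since $X^0$ is closed in $X_e$, we obtain $X_e=X^0$. This connected semialgebraic set is path-connected.

For all sufficiently small $\varepsilon$, the function $\Psi_*$ is a positive combination of the components of $f^\varepsilon$. The efficient sets of these maps are therefore path-connected and contain $x^*$. By Lemma 2.5, their union is $X_{pe}$.

Assertion *(iii)* follows from the continuity of $f$. □

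By parametrizing the feasible set as in [7, Section 5.1], the theorem extends to linear equality constraints. In that case, (A) is needed only on the kernel of the constraint matrix.

### 5.2 Sharpness of the Assumptions

The bound $m\le3$ cannot be improved, even if one of the objectives is strictly convex.

**Example 5.3.** Let $n=2$, $m=4$, and

$$\begin{aligned}f_1&=x_1^2+x_2^2+x_1,&f_2&=-x_1^2+3x_1+2x_1x_2,\\f_3&=-x_1^2+3x_1-2x_1x_2,\qquad&f_4&=-x_2^2-x_1.\end{aligned}$$

Then (A) holds, and

$$f(1+t,t-1)=(2t^2+3,\ t^2,\ 4-3t^2,\ -t^2-2)^\top+t\mathbf 1.$$

For $t>0$, replacing $t$ by $-t$ improves every objective. The reflection $x_2\mapsto-x_2$ only exchanges $f_2$ and $f_3$. Hence no point $(1+t,\pm(t-1))$ with $t>0$ is weakly efficient. In particular, $\chi(x):=x_1-2-|x_2|$ has no zero on $X_{we}$.

The unique minimizer $(-\frac12,0)$ of $f_1$ is efficient and has $\chi<0$. We show that $(10,0)$, where $\chi>0$, is efficient as well. Let $f(x)\leqq f(10,0)=(110,-70,-70,-10)^\top$. From $f_1+f_4=x_1^2$, we get $d:=10-x_1\in[0,20]$. If $d=0$, the first inequality gives $x=(10,0)$. If $d>0$, the second and third inequalities give

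$$2|x_1x_2|\le d\,(-7-x_1).$$

So $-10\le x_1\le-7$ and $14|x_2|\le3d$. The fourth inequality gives $x_2^2\ge d$. Together, these yield $d\ge196/9>20$, a contradiction.

Thus $X_e$ and $X_{we}$ are disconnected. The Pareto front is disconnected too. Indeed, $6x_1=2f_1+f_2+f_3+2f_4$ and $x_2^2=-f_4-x_1$, so $\chi(x)$ is a continuous function of $f(x)$.

The disconnectedness of $X_e$ and $X_{we}$ persists under all small perturbations of the coefficients. The differences between the values at $t$ and $-t$ remain linear in $t$ with positive slopes. Also, each of the two efficient points $\bar x$ above is the only solution of $f(x)\leqq f(\bar x)$. By (1) and compactness, the perturbed problem has efficient points near both. Applying this to $f^\varepsilon$ and using Lemma 2.5 shows that $X_{pe}$ is disconnected as well.

Examples for all $m\ge4$ and $n\ge2$ are obtained by repeating objectives and adding $x_3^2+\dots+x_n^2$ to each of them.

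Assumption (A) cannot be dropped from Theorem 5.2 either.

**Example 5.4.** Let $n=2$ and $m=3$. Put $(t_1,t_2,t_3):=(x_1,x_2,1-x_1-x_2)$, $\pi:=(t_2t_3,t_1t_3,t_1t_2)$, and $\Sigma:=\pi_1+\pi_2+\pi_3$. Define $f_i:=4\pi_i-\Sigma$, so that $f_1+f_2+f_3=\Sigma$.

If $f(x)\leqq0$ and $f(x)\ne0$, then $\pi_i\le\Sigma/4<0$ for all $i$. This contradicts $\pi_1\pi_2\pi_3\ge0$. Hence the points $(0,0)$, $(1,0)$, and $(0,1)$, where $f$ vanishes, are efficient.

Along the median $(t_1,t_2,t_3)=(1-2\tau,\tau,\tau)$, we have

$$f=(7\tau^2-2\tau,\ 2\tau-5\tau^2,\ 2\tau-5\tau^2)^\top.$$

For $\tau>\frac16$, replacing $\tau$ by $\frac13-\tau$ lowers every component by $(6\tau-1)/9$. The same holds on the other two medians. The three half-lines $\tau\ge\frac13$ start at the centroid and separate the three efficient points. So $X_e$ and $X_{we}$ are disconnected.

## 6 Conclusion and Outlook

For unconstrained quadratic problems with a strictly convex weighted sum, convexity and connectedness break down at different points. The upper image is always convex for up to two objectives, whereas the efficient set is always connected for up to three. With three objectives, every efficient solution missed by weighted sums can be reached, through efficient solutions, from one of finitely many lines of weighted sum minimizers.

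Theorem 4.4 suggests computing the unsupported solutions by following trust-region paths. This requires a practical method for finding the stopping radii $\rho(s)$, which we have not developed. We also leave open whether $X_e$ is contractible under the assumptions of Theorem 5.2, and whether connectedness persists when some weighted sum is merely bounded below.
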